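# False discovery rate control for the separate target-decoy search at the spectrum level

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

**Motivation:** Adding one to the decoy count makes the concatenated target-decoy search (TDS) control the peptide-level false discovery rate (FDR). He et al., who proved this in 2015, left two questions open. Does any procedure always control the spectrum-level FDR? Can the FDR be controlled in the separate TDS, where decoys do not displace target identifications?

**Result:** We answer both questions with one procedure. Counting every decoy match that outscores the best target match of its spectrum gives an exactly unbiased estimate of the number of incorrect identifications. From this count we build a deterministic filter that controls the spectrum-level FDR in finite samples, in either search mode. It needs no calibrated scores, no estimate of the null proportion and no bound on the redundancy of the spectra. In large regular experiments, the number of identifications it loses relative to the uncorrected filter stays bounded. By contrast, every valid procedure that uses only the best target and best decoy score of each spectrum can lose a positive fraction of the correct identifications.

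## 1 INTRODUCTION

A shotgun proteomics experiment produces many tandem mass spectra. A search engine scores each spectrum against the peptides of a target database and returns the best match. Many of these identifications are wrong, so they are filtered. The usual requirement is that the FDR, the expectation of the false discovery proportion (FDP) in the reported list, be at most a given level $\alpha$ (Benjamini and Hochberg, 1995).

The TDS strategy measures the errors with a database of artificial decoy peptides, $r$ times as large as the target database (Elias and Gygi, 2007). In the concatenated TDS, targets and decoys compete for each spectrum. Let $N_{tar}(x)$ and $N_{dec}(x)$ count the target and decoy winners scoring at least $x$. He et al. (2015) proved that the lowest threshold satisfying

$$\frac{N_{dec}(x)+1}{rN_{tar}(x)}\le\alpha \tag{1}$$

controls the FDR when each peptide is counted once. The same rule underlies the knockoff filter (Barber and Candès, 2015).

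This theorem has two limits. First, one peptide is often matched by many spectra, and these matches share one target or decoy label. He et al. showed that Eq. (1) then fails, and asked whether any procedure always controls the spectrum-level FDR. Lin et al. (2022) observed the failure in real data and advised against spectrum-level analysis.

Second, competition discards every correct identification that a decoy outscores. A larger decoy database stabilizes the estimate, but discards more. The separate TDS (Käll, et al., 2008) keeps the best target match of every spectrum. He et al. asked whether its estimate is conservative and whether it can control the FDR.

Later work has addressed parts of these questions. Keich et al. (2015) found the usual separate estimate to be liberal and proposed mix-max, which requires calibrated scores and an estimated null proportion. Averaging several competitions reduces variability (Keich, et al., 2019). To our knowledge, neither method has a finite-sample guarantee. Bounds for Eq. (1) under dependence, or for unequal competitions, carry inflation factors (Li and Candès, 2021; Zhang, 2026; Lee, et al., 2026). The conditional label odds used in several of these bounds can be infinite when two matches share a peptide. Nguyen and Fithian (2025) control the FDR under a known dependency graph, but they need valid $p$-values for fixed hypotheses.

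In this work, we give a conservative FDR estimate for the separate TDS (Theorem 1) and a filter that controls the spectrum-level FDR for every pattern of redundancy (Theorem 2). We then show that the filter costs only a bounded number of identifications (Theorem 3), and that the two best scores per spectrum cannot achieve this (Theorem 4).

## 2 THEORETICAL ANALYSIS

### 2.1 FDR of spectrum identifications

A search produces a finite set of *matches*. Each match joins a spectrum to a peptide and has a score, and no pair is joined twice. We number the matches $1,\dots,n$ from best to worst and write $j(i)$ for the peptide of match $i$.

Every peptide is labelled target or decoy. A quantity is *label-free* if it is computed from the matches and scores without the labels. Tie-breaking must be label-free. So must the choice of matches to keep, for example all those above a permissive score.

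Each peptide is either present in the sample or absent, and present peptides are targets. We apply the Equal Chance and Independence Assumptions of He et al. to the absent peptides.

*Label Assumption. Given the matches, their scores and the set of present peptides, the labels of the absent peptides are independent, and each is decoy with probability $r/(1+r)$.*

Nothing is assumed about the scores, or about how many spectra share a peptide. In the proofs of Theorems 1 and 2 we condition on everything except the labels.

Call a match *exposed* if all earlier matches of its spectrum are decoy matches.

- An exposed target match is an *identification*. It is the best target match of its spectrum, and it is *incorrect* if its peptide is absent. Section 4 treats wrong matches to present peptides.
- An exposed decoy match is a *leading decoy*. A spectrum can have several.

From now on, $N_{tar}(x)$, $N_{inc}(x)$ and $N_{dec}(x)$ count the identifications, incorrect identifications and leading decoys scoring at least $x$. The spectrum-level FDR at a fixed threshold is

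$$FDR(x)=E\left[\frac{N_{inc}(x)}{\max\{N_{tar}(x),1\}}\right].$$

If only the first match of each spectrum is kept, these definitions reduce to those of the concatenated TDS. Theorems 1–3 therefore cover both modes.

Let $\omega$ be a labelling in which the absent peptide $j$ is a target, and let $\omega^j$ be obtained by switching $j$ to decoy. The switch has the following effect.

**(S)** A spectrum not identified as $j$ keeps its identification, if any, and its leading decoys. In a spectrum identified as $j$, the identification moves down to the next target match or disappears. The matches passed over, beginning with that of $j$, become leading decoys.

*Lemma 1. Let $i$ be a match of an absent peptide $j$. For every function $f$ of the labelling,*

$$r\,E\big[1\{i\text{ is an identification}\}f(\omega^j)\big]=E\big[1\{i\text{ is a leading decoy}\}f(\omega)\big]. \tag{2}$$

Proof. Whether $i$ is exposed does not depend on the label of $j$. Hence $\omega\mapsto\omega^j$ is a bijection from the labellings in which $i$ is an identification to those in which it is a leading decoy. It multiplies probabilities by $r$. ■

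This is the leave-one-out device of knockoff theory (Barber, et al., 2020), applied to a whole peptide and to matches of every rank.

### 2.2 FDR estimation

*Theorem 1 (Separate Estimation Theorem). Under the Label Assumption, for every $x$,*

$$E[N_{dec}(x)]=rE[N_{inc}(x)]\quad\text{and}\quad FDR(x)\le E\left[\frac{N_{dec}(x)}{r\max\{N_{tar}(x),1\}}\right]. \tag{3}$$

Proof. Sum Eq. (2) over the matches of absent peptides scoring at least $x$. Taking $f=1$ gives the equality. For the inequality, take $f=1/\max\{N_{tar}(x),1\}$. By (S), a switch cannot increase $N_{tar}(x)$, so $f(\omega)\le f(\omega^j)$. ■

The count resembles the compensator of a counting process (Aalen, 1978). As the threshold falls, a spectrum is at risk of a wrong identification until its first target match, and its leading decoys measure that risk.

### 2.3 FDR control

The usual separate estimate is $\pi_0N'_{dec}(x)/N_{tar}(x)$. Here $r=1$, $\pi_0$ is the proportion of incorrect identifications, and $N'_{dec}(x)$ counts the spectra whose best decoy score is at least $x$. The liberal bias found by Keich et al. (2015) can be arbitrarily large.

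*Proposition 1. Even with the true $\pi_0$ and with independent, identically distributed spectra, the usual separate estimate can be optimistic by any factor, and filtering with it does not control the FDR.*

Proof. Let no two spectra share a peptide. Give each spectrum a correct match of score 1 and, with probability $2p$, an incorrect match of score 2. Then $\pi_0=FDR(1)=p$, while the estimate at $x=1$ has mean $p^2$. If $p^2<\alpha<p$, then as the number of spectra grows, all identifications are reported with probability tending to one. The FDR tends to $p$. ■

The count in Theorem 1 removes this bias. It remains to handle redundancy, because one label can move the threshold for many matches. Put $a=r\alpha$. Each accepted identification pays for $a$ leading decoys.

For a peptide $j$ and a position $s$, let $k_j(s)$ be the number of matches of $j$ before $s$. Let $m_j(s)$ be the number of matches before $s$ that either belong to $j$ or follow a match of $j$ in the same spectrum. By (S), switching $j$ removes at most $k_j(s)$ identifications before $s$ and adds at most $m_j(s)$ leading decoys there. Define

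$$\ell_j(s)=m_j(s)+ak_j(s),\qquad w_i=\max\{\ell_{j(i')}(i'):\ i'\le i,\ i'\text{ in the spectrum of }i\}. \tag{4}$$

We call $w_i$ the *load* of match $i$. Loads are label-free and nondecreasing along each spectrum. In the concatenated TDS, the $k$-th best match of a peptide has load $(1+a)(k-1)$.

**The slack filter.** Choose a label-free minimum list size $R_0\ge1$. Let $D_s$ be the number of leading decoys before position $s$. For $s=1,\dots,n$ in turn, compute

$$A_s(c)=\#\{i<s:\ i\text{ is an identification and }h_i-w_i\ge c\},$$

$$h_s=\max\big\{c\in\mathbb R:\ D_s+1+c\le a\max\{R_0,A_s(c)\}\big\}. \tag{5}$$

Accept identification $i$ if $h_i\ge w_i$. Report the accepted identifications if there are at least $R_0$ of them, and otherwise report nothing.

The function $A_s$ is bounded, nonincreasing and left-continuous. So the maximum exists, and the inequality in Eq. (5) holds exactly when $c\le h_s$.

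The *slack* $h_s$ is the number of extra decoys that the list could absorb at position $s$. An identification is accepted if the slack covers the damage its own peptide would do as a decoy. The term $A_s(c)$ allows for the other identifications that such damage would remove. Without redundancy all loads are zero, and the filter walks down the ranking until Eq. (1) first fails, with $N_{tar}$ replaced by $\max\{R_0,N_{tar}\}$.

The closest earlier idea is the recursion of Nguyen and Fithian (2025), who rerun a procedure with the neighbours of a $p$-value masked. Here a single number per match replaces the nested reruns.

*Theorem 2 (Spectrum-Level Control Theorem). Under the Label Assumption, for every $\alpha\in(0,1)$, $r>0$ and label-free $R_0\ge1$, the slack filter has spectrum-level FDR at most $\alpha$.*

The proof rests on a deterministic lemma.

*Lemma 2. We have $h_1\ge h_2\ge\dots\ge h_n$. If primes denote quantities computed from $\omega^j$, then*

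$$h_s-\ell_j(s)\le h'_s\le h_s\quad(s\le n),\qquad A'_s(c)\le A_s(c)\quad(s\le n+1,\ c\in\mathbb R). \tag{6}$$

Proof. Firstly, let $c>h_s$. Then $A_{s+1}(c)=A_s(c)$ and $D_{s+1}\ge D_s$, so $c$ also violates the inequality in Eq. (5) at $s+1$. Hence $h_{s+1}\le h_s$.

Secondly, we prove the upper bounds by induction. Suppose $h'_i\le h_i$ for all $i<s$, and let $i'$ be counted in $A'_s(c)$. It is also a target match under $\omega$, so its spectrum has an identification $i\le i'$ under $\omega$. Since $h_i\ge h_{i'}$ and $w_i\le w_{i'}$,

$$h_i-w_i\ge h_{i'}-w_{i'}\ge h'_{i'}-w_{i'}\ge c.$$

Thus $i$ is counted in $A_s(c)$. Different $i'$ belong to different spectra, so $A'_s(c)\le A_s(c)$. By (S), $D'_s\ge D_s$. Therefore $h'_s\le h_s$.

Thirdly, we prove the lower bound by induction. Suppose $h'_i\ge h_i-\ell_j(i)$ for all $i<s$, and put $c=h_s-\ell_j(s)$. Let $i$ be counted in $A_s(h_s)$, with $j(i)\ne j$. It remains an identification under $\omega^j$. Because $\ell_j$ is nondecreasing,

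$$h'_i-w_i\ge h_i-w_i-\ell_j(s)\ge c.$$

Hence $A'_s(c)\ge A_s(h_s)-k_j(s)$. Since also $D'_s\le D_s+m_j(s)$,

$$D'_s+1+c\le D_s+1+h_s-ak_j(s)\le a\big[\max\{R_0,A_s(h_s)\}-k_j(s)\big]\le a\max\{R_0,A'_s(c)\}.$$

This says that $h'_s\ge c$. ■

Proof of Theorem 2. Put $B=\max\{R_0,A_{n+1}(0)\}$. Whenever a list is reported, its size is $B$. Let $Q$ be the number of leading decoys with nonnegative slack. If $Q>0$ and $s$ is the last of them, Eq. (5) gives

$$Q\le D_s+1\le a\max\{R_0,A_s(0)\}\le aB. \tag{7}$$

So $Q\le aB$ for every labelling.

Suppose an incorrect identification $i$, with peptide $j$, is reported under $\omega$. By Lemma 2,

$$h_i(\omega^j)\ge h_i(\omega)-\ell_j(i)\ge h_i(\omega)-w_i\ge0\quad\text{and}\quad B(\omega^j)\le B(\omega).$$

Its contribution $1/B(\omega)$ to the FDP is therefore at most $f_i(\omega^j)$, where $f_i=1\{h_i\ge0\}/B$. Sum over the matches of absent peptides, and apply Lemma 1 and Eq. (7):

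$$FDR\le\sum_iE\big[1\{i\text{ is an identification}\}f_i(\omega^{j(i)})\big]\le\frac1rE\Big[\frac QB\Big]\le\frac ar=\alpha.\ \blacksquare$$

### 2.4 Cost of FDR control

We compare the slack filter with the *uncorrected list*. This consists of the identifications in the longest initial segment of the ranking that has at most $a$ leading decoys per identification. It has no "+1" and no allowance for redundancy, and it does not control the FDR (He, et al., 2015).

Consider an experiment made of $N$ independent, identically distributed *components* with no spectra or peptides in common. A component has a random number $K\ge1$ of matches, with scores in $[0,1]$, and satisfies the Label Assumption. Its structure is otherwise arbitrary. Put

$$t(x)=E[N_{tar}(x)]/N,\qquad q(x)=E[N_{inc}(x)]/E[N_{tar}(x)],$$

with $0/0=0$. Call the experiment *regular* if the following conditions hold.

**(R1)** $E[K^3]<\infty$. Given $K$, the expected number of matches of a component with scores in any interval $I$ is at most $C_0K|I|$, for a constant $C_0$.

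**(R2)** There is $x^*\in(0,1)$ near which $t$ and $q$ are continuously differentiable, with $t(x^*)>0$, $q(x^*)=\alpha$ and $q'(x^*)<0$. Moreover, $q>\alpha$ on $[0,x^*)$, and $\sup_{x\ge x^*+\delta}q(x)<\alpha$ for every $\delta>0$.

The *oracle list* consists of the identifications scoring at least $x^*$.

*Theorem 3 (Bounded Cost Theorem). In a regular experiment, suppose that $N^{2/3}\le R_0\le\rho N$ with probability tending to one, for some $\rho<t(x^*)$. Then the list of the slack filter is contained in the uncorrected list, and the number of identifications it omits is bounded in probability as $N\to\infty$. It differs from the oracle list by $O_P(\sqrt N)$ identifications, and its FDP tends to $\alpha$ in probability.*

The choice $R_0=n^{2/3}$ always qualifies. The cost stays bounded even when the largest number of spectra per peptide grows like a power of $N$.

The slack filter looks beyond the best decoy of each spectrum. The next theorem shows that some such information is needed.

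*Theorem 4 (Insufficiency Theorem). Let $r=1$ and $\alpha<1/6$. There is a regular experiment without redundancy with the following properties.*

*(i) The slack filter with $R_0=n^{2/3}$ reports every correct identification with probability tending to one.*

*(ii) Suppose a procedure, possibly randomized, selects identifications using only the best target and best decoy score of each spectrum, and controls the FDR under the Label Assumption. Then for some $c>0$ and all large $N$, it misses at least $cN$ correct identifications on average.*

Theorems 3 and 4 are proved in the Supplementary Information.

## 3 NUMERICAL ILLUSTRATION

The two examples below show how the filter operates. We have not tested it on mass spectrometry data.

**Table 1.** The slack filter with $r=10$, $\alpha=0.1$ and $R_0=4$, so that $a=1$.

| Match | Spectrum | Peptide | Label | Load | Slack | Accepted |
|---|---|---|---|---|---|---|
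| 1 | 1 | A | target | 0 | 3 | yes |
| 2 | 2 | B | target | 0 | 3 | yes |
| 3 | 3 | A | target | 2 | 3 | yes |
| 4 | 4 | U | decoy | 0 | 3 | |
| 5 | 4 | C | target | 0 | 2 | yes |
| 6 | 5 | V | decoy | 0 | 2 | |
| 7 | 5 | W | decoy | 0 | 1 | |
| 8 | 6 | A | target | 4 | 0 | no |
| 9 | 7 | E | target | 0 | 0 | yes |
| 10 | 8 | X | decoy | 0 | 0 | |
| 11 | 9 | Y | decoy | 0 | 0 | |
| 12 | 9 | F | target | 0 | −1 | no |

In Table 1, five identifications are accepted, so the list is reported. Match 5 would have been lost in a concatenated search. Spectrum 5 contributes two leading decoys. Match 8 is rejected although the weaker match 9 is accepted, because too much of the list already depends on the label of peptide A.

Next, take the counter-example of He et al., in which $r=1$ and all spectra match one absent peptide. Eq. (1) has FDR one half once there are enough spectra. In the slack filter, $h_s\le aR_0-1$ and the $k$-th match has load $(1+a)(k-1)$. At most $a(R_0+1)/(1+a)<R_0$ matches are accepted, so nothing is reported.

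## 4 DISCUSSION

Rigorous FDR control requires neither competition nor the removal of redundant spectra. At a fixed $r$, the identifications rescued from competition form at most a fraction $r\alpha$ of the reported list, by Eq. (7). The larger benefit of the separate mode is that $r$ can be increased freely, since neither the identifications nor the oracle threshold depend on the decoys. This also matters for small data sets: with $r\ge1/\alpha$ and $R_0=1$, a single identification can be reported.

The filter uses the peptides only through the loads. The proof of Theorem 2 holds for any larger label-free loads that are nondecreasing along each spectrum. Hence the groups of matches that share a label need not be observed. Suppose the incorrect matches form unknown groups with independent labels, each group having at most one match per spectrum and lying within a known label-free cluster of spectra. Then one may take $w_i$ to be $1+a$ times the number of earlier matches from other spectra of the cluster. This version can count wrong matches to present peptides as errors.

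In the separate mode, the Label Assumption concerns lower-ranked matches as well as winners. It can be arranged by pairing, as in the peptide-level competition of Lin et al. (2022). Suppose each absent target is exchangeable with its own $r$ decoys, given all other peptides, and keep only the best-scoring member of each family. The labels of the absent families then satisfy the assumption. A decoy that beats its own present target has a fixed decoy label, which the proof of Theorem 2 permits.

The method has limitations. Its list is not always cut at a single score, and it is empty if $R_0$ is set above the number of acceptable identifications. Scores trained on the labels are not covered. Theorem 3 gives no explicit constant, and the smallest achievable cost remains to be determined.

---

# *Supplementary Information*

## Section 1 | Proof of Theorem 3

We bound the slack from below by an explicit function. This requires control of the data near the random cutoff of the uncorrected list.

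### ➢ Formalization

We use two standard results.

**(F1)** Let $X_1,X_2,\dots$ be i.i.d. nonnegative, nondecreasing, right-continuous processes on $[0,1]$ with $E[X_1(1)^2]<\infty$. Then $\sup_u|\sum_{i\le N}(X_i(u)-EX_i(u))|=O_P(\sqrt N)$. This holds because a totally ordered class of functions is a VC class (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

**(F2)** A sum of $N$ i.i.d. nonconstant random variables falls in any interval $I$ with probability at most $C(1+|I|)/\sqrt N$, where $C$ depends only on their law (Petrov, 1995, Chapter 2).

Let the *depth* $y_i$ of match $i$ be one minus its score, and put $u^*=1-x^*$. Let $T(u)$ and $D(u)$ count the identifications and leading decoys of depth at most $u$. In this section, write their means as $Nt(u)$ and $Nd(u)$. Both $t$ and $d$ are Lipschitz by (R1). Put

$$M=aT-D,\qquad \mu=at-d.$$

By Theorem 1, $\mu(u)=rt(u)[\alpha-q(1-u)]$. So $\mu(u^*)=0$, $\mu<0$ on $(u^*,1]$, and $\mu'(u^*)=-5\varepsilon$ for some $\varepsilon>0$.

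A load is at most $1+a$ times the size of its component. Since $E[K^3]<\infty$,

$$w_{max}:=\max_iw_i=o_P(N^{1/3}). \tag{S1}$$

Let $Y$ be the contribution of one component to $M(u^*)$. It is not constant. Indeed, $d(u^*)>0$, so with positive probability there is a leading decoy of depth at most $u^*$. Relabelling its peptide as target strictly increases $Y$ by (S), and both labellings have positive conditional probability.

Call a component *remote* if it has at most $K_0$ matches and none has depth in $[u^*-3\delta,u^*+\delta]$. Fix $K_0$ large and $\delta$ small, so that:

- this interval lies in $(0,1)$, and $\mu'\le-4\varepsilon$ on it;
- a component is remote with probability above $3/4$;
- $Y$ is nonconstant given that the component is remote.

Below, $C$ denotes constants independent of $N$, $k$ and $L$.

Put $u_k=k/N$, and let $b_k$ count the matches with depth in $(u_{k-1},u_k]$. Define

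$$\tilde T(u)=\#\{\text{identifications }i:\ y_i+w_i/(\varepsilon N)<u\},\qquad \Pi(u)=T(u)-\tilde T(u).$$

A component contributes to $\Pi(u)$ only through matches in an interval of length $(1+a)K/(\varepsilon N)$ ending at $u$. By (R1), its contribution has mean at most $CE[K^2]/N$ and second moment at most $CE[K^3]/N$. The same reasoning applies to $b_k$. By independence,

$$E[\Pi(u)^2]\le C,\qquad E[b_k^2]\le C. \tag{S2}$$

Since $\mu(1)<0$, with probability tending to one some match lies beyond the segment defining the uncorrected list. Let the first such match have depth in $(u_{\kappa-1},u_\kappa]$. The uncorrected list then has at most $T(u_\kappa)$ members, and

$$M(u_\kappa)\ge-b_\kappa,\qquad M(u)<0\quad\text{for }u\ge u_\kappa. \tag{S3}$$

By Eq. (S2), $\max_kb_k=O_P(\sqrt N)$. With (F1) and the properties of $\mu$, this gives

$$u_\kappa-u^*=O_P(N^{-1/2}). \tag{S4}$$

### ➢ Lemma 3

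For a positive integer $L$, let $G_k$ be the event that $T(u_k)-\tilde T(u_{k-L})\le L^2$ and that, for all integers $l\in[L,\delta N]$,

$$M(u_{k-l})-M(u_k)\ge3\varepsilon l,\qquad a\Pi(u_{k-l})+b_{k-l+1}+b_k+1\le\varepsilon l. \tag{S5}$$

*Lemma 3. $\lim_{L\to\infty}\limsup_{N\to\infty}P(G_\kappa^c)=0$.*

*Proof of Lemma 3.* First fix $k$ with $|u_k-u^*|\le\delta$. We show that $P(G_k^c)\le C/L$.

The variable $T(u_k)-\tilde T(u_{k-L})$ has mean at most $CL$, so it exceeds $L^2$ with probability at most $C/L$. By Eq. (S2), the second inequality in Eq. (S5) fails for some $l\ge L$ with probability at most $\sum_{l\ge L}C/l^2\le C/L$.

For the first inequality, let $X(l)$ be the increment of $T$, or of $D$, over $(u_k-l/N,u_k]$, for real $l\ge0$. It is nondecreasing in $l$. By (R1), its mean is Lipschitz in $l$ and its variance is at most $Cl$. Fix $\xi\in(0,1)$. By Chebyshev's inequality, except with probability $C_\xi/L$, we have $|X(l)-EX(l)|\le\xi l$ at all points $l=L(1+\xi)^p$, $p=0,1,\dots$. Monotonicity extends this to $|X(l)-EX(l)|\le C\xi l$ for all $l\ge L$, with $C$ independent of $\xi$. The mean of $M(u_{k-l})-M(u_k)$ is at least $4\varepsilon l$, so a small $\xi$ gives the first inequality.

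Now we pass to the random index $\kappa$. For large $N$, both $G_k$ and $b_k$ are determined by the components that are not remote. Condition on which components are remote and on all the others. The remote components add i.i.d. nonconstant terms to $M(u_k)$.

Let $\Omega_N$ be the event that at least $N/2$ components are remote, so that $P(\Omega_N)\to1$. By Eq. (S3), $\kappa=k$ requires $M(u_k)\in[-b_k,0]$. By (F2) and the Cauchy–Schwarz inequality,

$$P(\kappa=k,\ G_k^c,\ \Omega_N)\le\frac{C}{\sqrt N}E\big[(1+b_k)1_{G_k^c}\big]\le\frac{C}{\sqrt{NL}}.$$

For $J\ge1$, summing over the $k$ with $|u_k-u^*|\le J/\sqrt N$ gives

$$\limsup_NP(G_\kappa^c)\le\frac{CJ}{\sqrt L}+\limsup_NP\big(|u_\kappa-u^*|>J/\sqrt N\big).$$

Let $L\to\infty$ and then $J\to\infty$, using Eq. (S4). ■

### ➢ Lemma 4

*Lemma 4. Let $v\in[0,1]$, let $\phi$ be a function with $\phi(0)=0$, and put*

$$F(u)=\#\{\text{identifications }i:\ y_i<u,\ \phi(v-y_i)-\phi(v-u)\ge w_i\}.$$

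*If*

$$D(u)+1+\phi(v-u)\le a\max\{R_0,F(u)\}\quad\text{for all }u\in[0,v], \tag{S6}$$

*then at least $F(v)$ identifications are accepted.*

*Proof of Lemma 4.* We show by induction that $h_s\ge\phi(v-y_s)$ whenever $y_s\le v$. Every $i$ counted in $F(y_s)$ precedes $s$, and the induction hypothesis gives $h_i-w_i\ge\phi(v-y_s)$. Thus $A_s(\phi(v-y_s))\ge F(y_s)$. Since $D_s\le D(y_s)$, Eqs. (S6) and (5) complete the induction. Every $i$ counted in $F(v)$ now has $h_i\ge\phi(v-y_i)\ge w_i$. ■

### ➢ Proof of Theorem 3

Suppose a list is reported, and let $s$ be its last member. Then $h_s\ge0$, so $D_s+1\le aB$. The segment $1,\dots,s$ contains at least $B$ identifications. Hence the reported list is contained in the uncorrected list.

By (R2), there is $\zeta\in(0,1)$ with $d\le(1-\zeta)at$ on $[0,u^*-\delta]$. Fix $L$ and put

$$H=\zeta aN^{2/3}/3,\qquad v=u_{\kappa-L},\qquad \phi(z)=\min\{\varepsilon Nz,H\}+Hz.$$

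For large $N$ and $z\in[0,1]$, we have $\phi(z)\le\min\{2\varepsilon Nz,2H\}$.

Because of the term $Hz$, $F(u)$ counts every identification of depth less than $u-w_{max}/H$. By Eq. (S1) and (F1), uniformly in $u\le v$,

$$F(u)\ge Nt(u)-o_P(N^{2/3}),\qquad D(u)+1\le Nd(u)+o_P(N^{2/3}). \tag{S7}$$

We verify Eq. (S6) on $G_\kappa$, outside an event whose probability tends to zero. There are three cases.

*Case 1: $u\le u^*-\delta$.* By Eq. (S7),

$$a\max\{R_0,F(u)\}\ge\zeta aR_0+(1-\zeta)aF(u)\ge3H+D(u)+1-o_P(N^{2/3}).$$

This suffices, since $\phi\le2H$.

*Case 2: $u^*-\delta<u<v-H/(2\varepsilon N)$.* By Eq. (S4), we may assume that $u<u^*$, so $\mu(u)\ge4\varepsilon(u^*-u)$. Eqs. (S4) and (S7) give

$$aF(u)-D(u)-1\ge4\varepsilon N(v-u)-o_P(N^{2/3}).$$

Here $2\varepsilon N(v-u)\ge H$. The right side is therefore at least $2\varepsilon N(v-u)\ge\phi(v-u)$.

*Case 3: $v-H/(2\varepsilon N)\le u\le v$.* By Eq. (S1), we may assume that $w_{max}\le H/2$. If $i$ is counted in $\tilde T(u)$, then

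$$\phi(v-y_i)-\phi(v-u)\ge\min\{\varepsilon N(u-y_i),H/2\}\ge w_i.$$

So $F(u)\ge\tilde T(u)$. Choose $l$ with $u\in(u_{\kappa-l},u_{\kappa-l+1}]$. Then $L<l\le\delta N$ for large $N$. By Eqs. (S3) and (S5),

$$aF(u)-D(u)-1\ge M(u_{\kappa-l})-a\Pi(u_{\kappa-l})-b_{\kappa-l+1}-1\ge2\varepsilon l\ge\phi(v-u).$$

Lemma 4 now shows that at least

$$F(v)\ge\tilde T(v)\ge T(u_\kappa)-L^2$$

identifications are accepted. Since $T(u_\kappa)/N\to t(u^*)>\rho$ in probability, they are reported. At most $L^2$ members of the uncorrected list are omitted. By Lemma 3, the number omitted is bounded in probability.

By Eq. (S4) and (F1), the reported list differs from the oracle list by $O_P(\sqrt N)$ identifications. The oracle list has size of order $N$, and its FDP tends to $q(x^*)=\alpha$ by the law of large numbers. The FDP of the reported list has the same limit. ■

## Section 2 | Proof of Theorem 4

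We construct two experiments that the best scores cannot distinguish.

### ➢ Construction

Divide $[0,1]$ into four quarters, called levels 0, 1, 2 and 3 in increasing order. Write $c_k$ for a correct match and $e_k$ for an incorrect match, each with an independent score uniform on level $k$. Each component is one spectrum, and every match has its own peptide.

Define $g>0$ by $2g+7=9/(2\alpha)$. In the experiments $\mathcal P$ and $\mathcal Q$, the matches of a spectrum are drawn with probabilities proportional to the following weights.

| Matches | $\mathcal P$ | $\mathcal Q$ |
|---|---|---|
| $c_3$ | $g$ | $g$ |
| $c_3,e_1$ | $g$ | $g$ |
| $e_3,c_2,e_1$ | 4 | 0 |
| $e_3,c_1$ | 2 | 0 |
| $e_3$ | 2 | 0 |
| $e_3,c_2$ | 0 | 4 |
| $e_3,e_1$ | 0 | 4 |
| $e_0$ | 4 | 4 |

Each incorrect match is target or decoy with probability one half. The levels of the best target and best decoy match then have the same weights in both experiments. They are listed below, where a dash means that there is no such match.

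| Levels (target, decoy) | Total weight | Incorrect in $\mathcal P$ | Incorrect in $\mathcal Q$ |
|---|---|---|---|
| (3, –) | $3g/2+3$ | 3 | 3 |
| (3, 1) | $g/2+1$ | 1 | 1 |
| (2, 3) | 2 | 0 | 0 |
| (1, 3) | 1 | 0 | 1 |
| (0, –) | 2 | 2 | 2 |
| (–, 3) | 1 | | |
| (–, 0) | 2 | | |

Given the levels, the two scores are independent and uniform. So the pair of best scores has the same law in $\mathcal P$ and $\mathcal Q$.

### ➢ Proof of Theorem 4

We check that $\mathcal P$ is regular. Condition (R1) is immediate. On level 3, $q=4/(2g+4)$, which is less than $\alpha$ because $\alpha<1/6$. As the threshold falls through levels 2 and 1, $q$ decreases to $8\alpha/9$. On level 0,

$$q=\frac{4+z}{2g+7+z},$$

where $z$ increases linearly from 0 to 2 as the threshold falls. This crosses $\alpha$ with nonzero slope at $z=1/(2-2\alpha)$. Hence (R2) holds, with $x^*$ inside level 0.

All loads are zero, so the slack filter reports an initial segment of the identifications. By Theorem 3, with probability tending to one this segment contains all identifications on levels 1–3. These include every correct one, which proves (i).

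For (ii), suppose a procedure misses $o(N)$ correct identifications on average in $\mathcal P$, along some sequence of values of $N$. Given the observed scores, each identification on levels 1–3 is correct with probability at least $g/(g+2)$. So on average the procedure omits only $o(N)$ of all the identifications on those levels.

Its input has the same law in $\mathcal Q$, so it omits only $o(N)$ of them there too. In $\mathcal Q$, the proportion of incorrect identifications on levels 1–3 tends to $5/(2g+7)=10\alpha/9$, and all identifications on level 0 are incorrect. Along this sequence, its FDR in $\mathcal Q$ therefore has lower limit at least $10\alpha/9$. Since $\mathcal Q$ satisfies the Label Assumption, this contradicts FDR control. ■
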